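# StoPS and GraDS: One Short Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Mishchenko and Richtárik (2022) proved, by two separate arguments, that the adaptive step sizes StoPS and GraDS converge linearly on strongly convex objectives. We derive both guarantees, with the same assumptions and constants, from a single inequality that holds for every step between a constant and the StoPS step. For StoPS, this is the known computation in a shorter form. For GraDS, the separate analysis is replaced by one application of the definition of smoothness, and cocoercivity is no longer needed. We also show that the neighbourhood bounds stated for the practical variants StoP and GraD are false.

## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_\xi[f(x,\xi)]\big\},
$$

where the losses are differentiable, $\mathbb E_\xi[\nabla f(x,\xi)]=\nabla f(x)$, and $x^\star$ is the minimizer. Subtracting from each loss its tangent at $x^\star$ gives the *centered loss* and its average over a batch $B=(\xi_1,\dots,\xi_n)$:

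$$
h(x,\xi):=f(x,\xi)-f(x^\star,\xi)-\langle\nabla f(x^\star,\xi),x-x^\star\rangle,
\qquad
h_B(x):=\frac1n\sum_{i=1}^n h(x,\xi_i).
$$

The methods of interest start from a fixed $x^0$ and iterate

$$
x^{k+1}=x^k-\eta^k\,\nabla h_{B^k}(x^k), \tag{1}
$$

where $B^k$ consists of $n$ fresh independent samples and $\eta^k$ may depend on $B^k$. With a constant step, this is SGD-star (Gorbunov et al., 2020). Horváth et al. (2022), henceforth HMR, proposed two adaptive choices: StoPS, based on the step of Polyak (1987), and GraDS, based on the gradient diversity of Yin et al. (2018). Their main result is the linear convergence of these two methods to $x^\star$ (HMR, Sections 4.1 and 4.2).

The ingredients of our proof are known. For deterministic gradient descent, any step $\eta\ge0$ up to twice the Polyak step multiplies the squared distance to $x^\star$ by at most $1-\mu\eta$, where $\mu$ is the strong convexity constant; see Abdukhakimov et al. (2025, Proposition 2). Loizou et al. (2021, Theorem 3.1) handle a step that is correlated with the sample by replacing it with a constant lower bound before taking expectations, and HMR do the same. HMR also observe that the GraDS step never exceeds the StoPS step. They use this to estimate the StoPS rate and to rank the two methods, but they analyze GraDS separately.

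Other unified treatments of Polyak-type steps include the surrogate losses of Orabona and D'Orazio (2025) and the descent condition of Galli et al. (2026). Their stochastic linear rates for the Polyak rule concern the step without the factor two, and they use smoothness-type assumptions that the StoPS theorem does not make.

## 2 Contributions

The Polyak computation never needs the exact value of the step, only an upper and a lower bound. Stated for the whole interval, it covers both methods.

- **One proof for both methods.** Theorems 1 and 2 give HMR's two guarantees at full strength. The proofs use no external lemma.
- **Fewer ingredients.** We remove the second expansion of the squared distance, the splitting of its cross term, cocoercivity, and strong monotonicity of the gradient.
- **A counterexample for StoP and GraD.** Proposition 3 shows that the bounds in HMR's Section 4.4 fail, whatever their numerical constants.

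For StoPS taken alone, we have not found a proof based on a different idea, and our saving is in bookkeeping. The structural simplification is that GraDS no longer needs its own convergence analysis. HMR's momentum extension is not treated here.

## 3 Notations and Assumptions

The assumptions are those of HMR, with $L,\mu>0$.

**Assumption 1 (Smoothness).** Almost surely, for all $x,y$,

$$
f(y,\xi)\le f(x,\xi)+\langle\nabla f(x,\xi),y-x\rangle+\tfrac L2\|y-x\|^2 .
$$

**Assumption 2 (Strong convexity).** For all $x,y$,

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .
$$

**Assumption 3 (Convexity).** Almost surely, $f(\cdot,\xi)$ is convex.

**Definition (Step size ratios).** Let

$$
\gamma_{\rm StoPS}(x,B):=\frac{2h_B(x)}{\|\nabla h_B(x)\|^2},
\qquad
\gamma_{\rm GraDS}(x,B):=\frac{\frac1n\sum_{i=1}^n\|\nabla h(x,\xi_i)\|^2}{\|\nabla h_B(x)\|^2}.
$$

We write $\gamma^{\min}_{\rm StoPS}$ and $\gamma^{\min}_{\rm GraDS}$ for the infimum over $x$ of the essential infimum over batches with nonzero denominator. When the denominator vanishes, (1) does not move and no condition is placed on the step.

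HMR suppress the batch in their notation for $\gamma^{\min}$, and their proofs use it in the sense just given. It cannot be read as an average over batches. For $n=1$ and $f(x,\xi)=\xi x^2/2$ with $\xi$ uniform on $\{1,3\}$, that reading would make the contraction factor $1-2\cdot\frac23$ negative.

## 4 Linear Convergence from One Inequality

We state and discuss the results here and prove them in Appendix A.

### 4.1 Steps up to the Polyak Step: StoPS

StoPS is iteration (1) with $\eta^k=\gamma_{\rm StoPS}(x^k,B^k)$, the upper end of the interval below.

**Theorem 1.** *Let Assumptions 2 and 3 hold. Suppose that, for a constant $a\ge0$, the steps in (1) almost surely satisfy*

$$
a\le\eta^k\le\gamma_{\rm StoPS}(x^k,B^k).
$$

*Then, for every $K$,*

$$
\mathbb E\|x^K-x^\star\|^2\le(1-\mu a)^K\|x^0-x^\star\|^2 .
$$

*In particular, StoPS satisfies this bound with $a=\gamma^{\min}_{\rm StoPS}$.*

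The last sentence is HMR's theorem for StoPS. As in their statement, smoothness is not assumed.

### 4.2 Gradient Diversity as a Shorter Polyak Step: GraDS

GraDS is iteration (1) with $\eta^k=\gamma_{\rm GraDS}(x^k,B^k)/L$.

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold. Then $\gamma^{\min}_{\rm GraDS}\ge1$, and for every $K$ the GraDS iterates satisfy*

$$
\mathbb E\|x^K-x^\star\|^2\le\Big(1-\gamma^{\min}_{\rm GraDS}\,\frac\mu L\Big)^K\|x^0-x^\star\|^2 .
$$

HMR prove this by expanding the squared distance again and cutting the cross term in half. One half cancels the quadratic term through cocoercivity. The other is handled by monotonicity of the sample gradients and strong monotonicity of $\nabla f$.

We only check that the step lies in the interval of Theorem 1, by evaluating the smoothness inequality at one point. The standard proof of cocoercivity (Nesterov, 2004, Theorem 2.1.5) makes this same evaluation twice and adds the results. So our whole additional argument is half the proof of a lemma that HMR take as known.

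The same check covers any rule that chooses between the two steps after seeing the batch.

### 4.3 Sharpness on a Consistent Linear System

The shorter argument loses nothing in the worst case, as a standard Kaczmarz example shows. Take $n=1$ and $f(x,\xi)=\frac12x_\xi^2$, with $\xi$ uniform on $\{1,\dots,d\}$. Then $x^\star=0$, $L=1$, $\mu=1/d$, and both ratios equal $1$. Either method sets a random coordinate to zero, so

$$
\mathbb E\|x^K\|^2=(1-1/d)^K\|x^0\|^2 .
$$

Both theorems hold with equality.

### 4.4 Without Centering: StoP and GraD

HMR's practical variants use the uncentered gradients $g_i^k=\nabla f(x^k,\xi_i^k)$, their mean $\bar g^k$, and a growing cap:

$$
x^{k+1}=x^k-\theta\gamma^k\bar g^k,\qquad
\gamma^k=\min\{\gamma^k_{\max},R^k\},\qquad
\gamma^0_{\max}=\gamma^{\min},\qquad
\gamma^k_{\max}=q\gamma^{k-1}.
$$

The parameters are listed below. Here $\ell(\xi)\le\inf_x f(x,\xi)$ is a given lower bound, and $\gamma^{\min}$ is the infimum of the ratio $R^k$ over points and batches.

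| | StoP | GraD |
|---|---|---|
| $R^k$ | $\frac2n\sum_i\big(f(x^k,\xi_i^k)-\ell(\xi_i^k)\big)/\lVert\bar g^k\rVert^2$ | $\frac1n\sum_i\lVert g_i^k\rVert^2/\lVert\bar g^k\rVert^2$ |
| $\theta$ | $1$ | $1/(2L)$ |
| $q$ | $1+\mu\gamma^{\min}/2$ | $1+\mu\gamma^{\min}/4$ |
| $\sigma^2$ | $\mathbb E[f(x^\star,\xi)-\ell(\xi)]$ | $L\,\mathbb E\big[\operatorname{dist}(x^\star,\operatorname{argmin}f(\cdot,\xi))^2\big]$ |

With $\rho=1-\mu\theta\gamma^{\min}$, and with $C=4$ for StoP and $C=16$ for GraD, HMR state that

$$
\mathbb E\|x^K-x^\star\|^2\le\rho^K\|x^0-x^\star\|^2+C\sigma^2/\mu. \tag{2}
$$

**Proposition 3.** *There is a problem on $\mathbb R^2$ satisfying Assumptions 1–3, with $\mu=1$, $L=2$ and $\sigma^2\le2$, that has the following property. For either method and every $M$, there are $n$, $K$ and $x^0$ such that*

$$
\|x^0-x^\star\|\le1\qquad\text{and}\qquad\mathbb E\|x^K-x^\star\|^2>M .
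$$

*Hence (2) fails for every absolute constant $C$.*

The gap in HMR's proofs is in unrolling the recursion: the error from step $t$ should have weight $q^t\rho^{K-1-t}$, but is given weight $q^t\rho^t$. Our example uses the instability near $x^\star$ of Polyak steps with an underestimated optimal value, studied by Orabona and D'Orazio (2025, Section 6). For the Polyak rule with a fixed cap, Loizou et al. (2021, Theorem 3.1) give a valid neighbourhood bound.

## 5 Conclusion

Under Assumptions 2 and 3, every step rule for (1) that stays between a constant $a$ and the StoPS step contracts the expected squared distance by $1-\mu a$. StoPS is such a rule by definition, and GraDS is one by smoothness. This proves both of HMR's exact convergence guarantees. Their neighbourhood guarantees with a growing cap do not hold as stated.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

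Translate so that $x^\star=0$. Write $x=x^k$, $\eta=\eta^k$, $H=h_{B^k}(x)$ and $g=\nabla h_{B^k}(x)$. If $g=0$, the step is irrelevant and we take $\eta=a$.

By Assumption 3, $h_{B^k}$ is convex and nonnegative, and it vanishes at $0$. Hence $0\le H\le\langle g,x\rangle$. Using first $\eta\|g\|^2\le2H$ and then $\eta\ge a$,

$$
\|x-\eta g\|^2\ \le\ \|x\|^2-2\eta\big(\langle g,x\rangle-H\big)\ \le\ \|x\|^2-2a\big(\langle g,x\rangle-H\big).
$$

Given the past, the bracket has mean $\langle\nabla f(x),x\rangle-f(x)+f(0)$, which is at least $\frac\mu2\|x\|^2$ by Assumption 2. Therefore

$$
\mathbb E\|x^{k+1}\|^2\le(1-\mu a)\,\mathbb E\|x^k\|^2 .
$$

If $x^0\neq0$, the case $k=0$ shows that $1-\mu a\ge0$, and we iterate. If $x^0=0$, the method never moves. ∎

### A.2 Proof of Theorem 2

Each $h(\cdot,\xi_i)$ is nonnegative by Assumption 3. It satisfies Assumption 1, because it differs from $f(\cdot,\xi_i)$ by an affine function. With $v_i=\nabla h(x,\xi_i)$, this gives

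$$
0\ \le\ h\big(x-\tfrac1Lv_i,\ \xi_i\big)\ \le\ h(x,\xi_i)-\tfrac1{2L}\|v_i\|^2 .
$$

Averaging over $i$ yields $\gamma_{\rm GraDS}/L\le\gamma_{\rm StoPS}$, so Theorem 1 applies with $a=\gamma^{\min}_{\rm GraDS}/L$. Finally, $\gamma_{\rm GraDS}\ge1$ by convexity of $\|\cdot\|^2$. ∎

### A.3 Proof of Proposition 3

*The problem.* For $x=(u,w)$ and $\xi$ uniform on $\{-1,1\}$, let

$$
f(x,\xi)=\tfrac12(u-\xi)^2+w^2,\qquad \ell(\xi)=0 .
$$

Then $x^\star=0$, $\mu=1$ and $L=2$. Also $\sigma^2=1/2$ for StoP and $\sigma^2=2$ for GraD. For a batch with mean $m$, the ratios are

$$
R_{\rm StoP}=\frac{(u-m)^2+1-m^2+2w^2}{(u-m)^2+4w^2},
\qquad
R_{\rm GraD}=1+\frac{1-m^2}{(u-m)^2+4w^2}.
$$

For every batch, their infima are $1/2$ and $1$ respectively, as one sees by letting $w\to\infty$. So $q=5/4$ and $\rho\in(0,1)$ for both methods. The line $w=0$ is invariant, and on it both ratios equal $1+(1-m^2)/(u-m)^2$.

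*A limiting trajectory.* Put

$$
c_k=\gamma^{\min}q^k,\qquad P_k=\prod_{j=0}^{k-1}(1-\theta c_j).
$$

The number $\theta c_j$ is $\frac12(5/4)^j$ or $\frac14(5/4)^j$. It never equals $1$ and it tends to infinity, so $P_k\ne0$ and $c_kP_k^2\to\infty$. Consequently there are arbitrarily large $N$ with $c_NP_N^2=\max_{k\le N}c_kP_k^2$.

For such an $N$, set $\bar u_k=P_k/(P_N\sqrt{c_N})$. Then

$$
c_k\le\bar u_k^{-2}\quad(k\le N),
\qquad
\bar u_0^2=\frac1{c_NP_N^2},
\qquad
\bar u_{N+1}^2=\frac{(1-\theta c_N)^2}{c_N}.
$$

Fix $N$ so large that $|\bar u_0|\le1$ and $\bar u_{N+1}^2>M$, and start at $x^0=(\bar u_0,0)$.

*Large batches.* Realize batch $k$ as the first $n$ terms of an infinite sequence of independent signs, with independent sequences for different $k$. Almost surely, the batch means $m_0,\dots,m_N$ tend to $0$ as $n\to\infty$.

On this event, we claim that $u^k\to\bar u_k$ and $\gamma^k_{\max}\to c_k$ for all $k\le N+1$. This holds for $k=0$. Suppose it holds for some $k\le N$. The denominator of $R^k$ is then nonzero for large $n$, and

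$$
R^k\to1+\bar u_k^{-2}>c_k .
$$

Thus $\gamma^k\to c_k$. It follows that $\gamma^{k+1}_{\max}\to c_{k+1}$ and

$$
u^{k+1}=u^k-\theta\gamma^k(u^k-m_k)\ \to\ (1-\theta c_k)\bar u_k=\bar u_{k+1},
$$

which proves the claim. By Fatou's lemma,

$$
\liminf_{n\to\infty}\ \mathbb E\|x^{N+1}\|^2\ \ge\ \bar u_{N+1}^2>M .
$$

Take $K=N+1$ and $n$ large. The right side of (2) is at most $1+2C$, so (2) fails once $M>1+2C$. ∎

HMR's proof for GraD uses $q=1+\mu\gamma^{\min}/(4L)$ instead of the value in their statement. That choice gives $q=9/8$ here, and the same argument applies.
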